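\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Roff}{\mathcal{R}_{\mathrm{off}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{One-Pass Weiszfeld Algorithms without Step Sizes\\ for Robust Multivariate Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $p$ covariates and $q$ responses under the unsquared Euclidean loss. Our algorithms read each observation once, give it Weiszfeld's weight, and perform a recursive least-square update. They have no step size. For independent data, we assume a bound on the kurtosis of the design, a bound on an inverse second moment of the noise, and an initialization of the right order of magnitude. We prove that a corrected recursion then matches the offline estimator as soon as $n\geq Cp$: on an event of probability $1-\eta$, its mean squared error is at most $1+\eta$ times the asymptotic offline risk. The constant $C$ is not explicit, but it depends only on $\eta$ and on the three bounds, not on $p$ or $q$. The result covers Gaussian noise of effective rank above two, with any fixed fraction $f<1$ of additive outliers independent of a centered design. Under the same assumptions, the uncorrected recursion is $\sqrt n$-consistent if and only if a certain matrix of trace one has all its eigenvalues below $1/2$. For spherical Gaussian noise this holds for $q\geq3$, with efficiency $1-(q-1)^{-2}$, while $\sqrt n$-consistency fails for $q=2$. Finally, for conditionally Gaussian noise of effective rank at least three and of arbitrary unknown magnitudes, a regularized recursion gives explicit confidence ellipsoids, valid at all times and for adaptive designs, given bounds on the initial error and on the number of outliers.
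\end{abstract}

\section{Introduction}

We observe a stream of pairs $(X_n,Y_n)\in\R^p\times\R^q$ following the multivariate linear model
\begin{equation}\label{model}
Y=\beta^*X+\epsilon ,
\end{equation}
where $\beta^*\in\mathcal M_{q,p}(\R)$ is unknown and the noise $\epsilon$ may contain outliers. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\op}$ for the operator norm.

\textbf{Offline estimation.}
\citet{GRS} estimate $\beta^*$ by minimizing $\sum_i\|Y_i-\beta X_i\|$. They compute the minimizer with an extension of the algorithm of \citet{W}, which iterates
\begin{equation}\label{offline}
\beta\longmapsto\Big(\sum_{i=1}^n\frac{Y_iX_i^T}{\|Y_i-\beta X_i\|}\Big)\Big(\sum_{i=1}^n\frac{X_iX_i^T}{\|Y_i-\beta X_i\|}\Big)^{-1}.
\end{equation}
This map has nothing to tune, and it is equivariant under linear changes of $X$ and rescalings of $Y$. However, it needs the whole sample at each iteration.

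\textbf{Online estimation.}
The same authors show that an averaged stochastic gradient algorithm has the same limit law, for fixed $p$ and $q$. That algorithm requires a step sequence and is not equivariant. It is also much less accurate at moderate sample sizes. In their experiments with $p=5$, $q=20$ and $5\%$ of outliers, its mean squared error is about $80$ times the offline one for $n=100$, and about $4$ times for $n=1000$. They accordingly recommend the offline method for small samples.

\textbf{Objective.}
We ask whether one pass, without any step size, can be as accurate as the offline estimator once $n$ is a large multiple of $p$. This is the smallest possible order, since $\beta^*$ is not identifiable from fewer than $p$ observations.

Our starting point is to compute the weight of each observation in \eqref{offline} only once, on arrival. We show that the price of never revising the weights is governed by a $q\times q$ matrix $S$ of trace one. The rate $\sqrt n$ survives exactly when $\|S\|_{\op}<1/2$, which requires three responses. An online estimate of $S$ removes both this restriction and the loss of efficiency. Our main result, Theorem~\ref{main}, gives the offline leading constant for $n\geq Cp$, uniformly in $p$ and $q$, under Assumptions (A0)--(A3) below and outside an event of small probability. The number of responses may far exceed the sample size.

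\textbf{Some related works.}
Freezing the weights is an old idea. It underlies recursive M-estimation \citep{MW}, robust adaptive filtering \citep{ZCN}, online EM \citep{CM} and stochastic majorization-minimization \citep{Mai}. The role of the eigenvalue $1/2$ for steps of order $1/n$ is classical \citep{Fab}. \citet{CLMPS} exploit the fact that the Hessian of the geometric median objective has at most one small eigenvalue. Our correction is close in spirit to the stochastic Newton algorithms for the geometric median of \citet{GL}, whose analysis is asymptotic.

Non-asymptotic one-pass bounds with the offline leading constant are known for smooth strongly convex problems, with steps set from the smoothness and convexity parameters \citep{FGKS,LMWJ}. \citet{GP} relax strong convexity, with a remainder that depends on the problem and on the steps. For scalar robust regression, \citet{PF} obtain a bound of order $p/n$ plus terms that depend on the step and on the starting point, and \citet{SXZ} obtain the order $p/n$ with a tuned schedule. Offline, \citet{DNS} obtain this order from a linear sample size. We are not aware of an earlier one-pass result for robust regression that combines the exact constant, a linear sample size and the absence of a step size.

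\textbf{Outline.}
Section~\ref{sec:frame} gives the assumptions. Section~\ref{sec:online} defines the two recursions and states their finite-sample and asymptotic properties. Section~\ref{sec:reg} treats adaptive designs with regularized weights. Section~\ref{sec:comp} compares computational costs, and Section~\ref{sec:proofs} contains the proofs.

\section{Framework}\label{sec:frame}

Except in Section~\ref{sec:reg}, the pairs $(X_n,\epsilon_n)$ are independent copies of $(X,\epsilon)$, the vectors $X$ and $\epsilon$ are independent, and $H=\E[XX^T]$ is positive definite. We set
\[
\omega=\E\Big[\frac1{\|\epsilon\|}\Big],\qquad U=\E\Big[\frac{\epsilon\epsilon^T}{\|\epsilon\|^2}\Big],\qquad S=\frac1\omega\,\E\Big[\frac{\epsilon\epsilon^T}{\|\epsilon\|^3}\Big],\qquad s=\|S\|_{\op}.
\]
The number $1/\omega$ measures the noise level. Both $U$ and $S$ have trace one. For a constant $K\geq1$, which the algorithms do not know, we use the following assumptions.
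\begin{itemize}
\item[\textbf{(A0)}] $\E[X]=0$ or $\E[\epsilon/\|\epsilon\|]=0$.
\item[\textbf{(A1)}] $\E[(v^TX)^4]\leq K(v^THv)^2$ for all $v\in\R^p$.
\item[\textbf{(A2)}] $\E[\|\epsilon-d\|^{-2}]\leq K\omega^2<\infty$ for all $d\in\R^q$.
\end{itemize}
Assumption (A0) says that $\beta^*$ minimizes $\E[\|Y-\beta X\|-\|\epsilon\|]$. Assumption (A2) is a scale-free form of a usual condition for recursive medians \citep{CCZ}. It does not restrict the tails of the noise.

Let $\varphi$ stack the rows of a matrix. If $\hat\beta_n$ is the offline estimator, then $\sqrt n\,\varphi(\hat\beta_n-\beta^*)$ has asymptotic covariance $\omega^{-2}(I_q-S)^{-1}U(I_q-S)^{-1}\otimes H^{-1}$ \citep{Nie,GRS}. Its asymptotic risk for the prediction loss $\|(\beta-\beta^*)H^{1/2}\|^2$ is therefore $\Roff\,p/n$, where
\[
\Roff=\omega^{-2}\tr\big[(I_q-S)^{-1}U(I_q-S)^{-1}\big].
\]
This is our benchmark. The next proposition checks (A2) for Gaussian noise with additive outliers, which is the multivariate form of the model of \citet{PF}.

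\begin{proposition}\label{prop}
Let $\epsilon=Z+O$, where $Z\sim\Nc_q(0,\Sigma)$ and $O$ is any independent random vector with $\Prob(O\neq0)=f<1$. Assume that the effective rank $\nu=\tr\Sigma/\|\Sigma\|_{\op}$ exceeds $2$. Then (A2) holds with $K=\nu(\nu-2)^{-1}(1-f)^{-2}$, and
\[
s\leq f+\frac{1-f}{\nu}.
\]
In particular, $s<1/2$ whenever $f<(\nu-2)/(2\nu-2)$.
\end{proposition}

If $\Sigma$ is known and invertible, replacing $Y$ by $\Sigma^{-1/2}Y$ gives the Mahalanobis version of every statement, with $\nu=q$.

\section{Online estimation of $\beta^*$ without step sizes}\label{sec:online}

\subsection{Two recursions}

Given $\beta_0$ and a positive definite matrix $L_0$, we define for $n\geq1$
\begin{equation}\label{rec}
\begin{gathered}
r_n=Y_n-\beta_{n-1}X_n,\qquad w_n=\frac1{\|r_n\|},\qquad u_n=w_nr_n,\\
L_n=L_{n-1}+w_nX_nX_n^T,\qquad \beta_n=\beta_{n-1}+\Gamma_{n-1}u_nX_n^TL_n^{-1}.
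\end{gathered}
\end{equation}
The \emph{plain recursion} takes $\Gamma_n=I_q$. It satisfies $\beta_n=(\beta_0L_0+\sum_{i\leq n}w_iY_iX_i^T)L_n^{-1}$, which is \eqref{offline} with frozen weights.

The \emph{corrected recursion} estimates $(I_q-S)^{-1}$. It starts from $\Gamma_0=I_q$. When $n$ is a power of two, it sets
\[
\Gamma_n=\big(I_q-(1-t_n^{1/4})S_n\big)^{-1},\qquad\text{where}\quad S_n=\frac{\sum_{i\leq n}w_iu_iu_i^T}{\sum_{i\leq n}w_i},\qquad t_n=\frac{\tr(L_0L_n^{-1})}{p}\in(0,1].
\]
Otherwise it keeps $\Gamma_n=\Gamma_{n-1}$. The factor $1-t_n^{1/4}$ turns the correction on as information accumulates.

We measure the quality of the initialization as follows.
\begin{itemize}
\item[\textbf{(A3)}] $L_0\succeq K^{-1}p\,\omega H$, \quad $\tr(L_0H^{-1})\leq Kp^2\omega$, \quad and \quad $\|(\beta_0-\beta^*)L_0H^{-1/2}\|\leq Kp$.
\end{itemize}
Every initialization satisfies (A3) for some $K$. Roughly, $K$ is moderate when $L_0$ is worth about $p$ observations and the initial error is comparable to the noise level.

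\begin{remark}
Neither $H$ nor $\omega$ has to be known. Take a guess $b$ with $\omega\|(b-\beta^*)H^{1/2}\|\leq K$, and apply \eqref{offline} once to a preliminary batch of size $m$. Let $\beta_0$ be the result and $L_0$ the matrix that was inverted. Under (A0)--(A2), for $m=\lceil C(K,\delta)p\rceil$, Assumption (A3) then holds with probability $1-\delta$ and with a constant depending only on $K$ and $\delta$. This is checked at the end of Section~\ref{sec:proofmain}.
\end{remark}

\subsection{Accuracy from a linear sample size}

The following theorem is our main result.

\begin{theorem}\label{main}
Assume (A0)--(A3), and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] For the corrected recursion, there are a constant $C$, depending only on $K$ and $\eta$, and an event $\Ec$ of probability at least $1-\eta$ such that, for all $n\geq Cp$,
\[
\E\Big[\big\|(\beta_n-\beta^*)H^{1/2}\big\|^2\,\mathbf 1_{\Ec}\Big]\leq(1+\eta)\,\Roff\,\frac pn .
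\]
\item[(ii)] If $s<1/2$, the same holds for the plain recursion, with $\Roff$ replaced by $\omega^{-2}(1-2s)^{-1}$ and with $C$ depending also on $s$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop}, part (i) applies to a centered design with any fixed fraction $f<1$ of additive outliers, provided that $\nu>2$. Part (ii) tolerates a fraction that tends to $50\%$ as $\nu$ grows.

\begin{remark}
The weights are heavy-tailed, so $\|L_n\|_{\op}/n$ need not be bounded when $n$ is proportional to $p$. One cannot argue that $L_n/n$ is close to its limit in operator norm. The proof uses only a lower bound on $L_n$. The constant $C$ that it produces is large, and we make no claim about its practical size.
\end{remark}

\subsection{A comparison of the two recursions}

The condition $s<1/2$ is necessary for the plain recursion. To include the case $q=2$, we state the negative part under a weaker assumption than (A2).

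\begin{theorem}\label{threshold}
Consider the plain recursion, with $p$, $q$, $\beta_0$ and $L_0$ fixed. Assume (A0), $\E[\|X\|^4]<\infty$ and $\sup_d\E[\|\epsilon-d\|^{-3/2}]<\infty$.
\begin{enumerate}
\item[(i)] If $s\geq1/2$, then $\sqrt n(\beta_n-\beta^*)$ is not bounded in probability.
\item[(ii)] If $s<1/2$ and (A2) holds, then
\[
\sqrt n\,\varphi(\beta_n-\beta^*)\xrightarrow[n\to\infty]{\mathcal L}\Nc_{pq}\big(0,\;\omega^{-2}W\otimes H^{-1}\big),\qquad W=\int_0^1x^{-S}\,U\,x^{-S}\,dx .
\]
\end{enumerate}
\end{theorem}

Since $\tr S=1$, case (i) always occurs when $q=2$. For spherical noise, $S=U=I_q/q$. If $q\geq3$, this gives $W=I_q/(q-2)$, against $qI_q/(q-1)^2$ offline. We deduce the following.

\begin{corollary}
Let $\epsilon\sim\Nc_q(0,\sigma^2I_q)$ with $\sigma>0$ and $q\geq2$, and let $\E[\|X\|^4]<\infty$. The plain recursion is $\sqrt n$-consistent if and only if $q\geq3$. Its efficiency relative to the offline estimator is then $1-(q-1)^{-2}$, and the constant of Theorem~\ref{main}(ii) is exact.
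\end{corollary}

For $q=20$, freezing the weights thus costs less than $0.3\%$ in asymptotic variance. The correction matters when one direction dominates the noise or the outliers.

\section{A regularized recursion for adaptive designs}\label{sec:reg}

We now drop independence. Let $(\Fc_n)$ be a filtration. Assume that $X_n\neq0$ and a matrix $\Sigma_n$ are $\Fc_{n-1}$-measurable, that $\epsilon_n$ and $Y_n$ are $\Fc_n$-measurable, and that
\begin{equation}\label{condgauss}
\epsilon_n\mid\Fc_{n-1}\sim\Nc_q(0,\Sigma_n),\qquad \tr\Sigma_n\geq3\|\Sigma_n\|_{\op}.
\end{equation}
The matrices $\Sigma_n$ are random and unobserved, and their magnitudes are arbitrary. For $q\geq3$, this includes spherical Student and Cauchy noise. We assume that $Y_n=\beta^*X_n+\epsilon_n$ except for at most $k$ indices. At these indices $Y_n$ is arbitrary, and they may be chosen after seeing $\epsilon_n$.

Let $\delta\in(0,1)$, and let $B\geq1$ be a known bound on $\|(\beta_0-\beta^*)L_0^{1/2}\|^2$. We square the weights and regularize them with $h_n=X_n^TL_{n-1}^{-1}X_n$:
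\begin{equation}\label{reg}
w_n=\frac1{\|r_n\|^2+\rho_{n-1}h_n},\qquad L_n=L_{n-1}+w_nX_nX_n^T,\qquad\beta_n=\beta_{n-1}+3w_nr_nX_n^TL_n^{-1},
\end{equation}
where $r_n$ is as in \eqref{rec} and
\[
\rho_n=B+9\log\frac{\det L_n}{\det L_0}+7k+37\log\frac1\delta .
\]

\begin{theorem}\label{anytime}
Under the assumptions of this section, with probability at least $1-\delta$, for all $n\geq0$,
\[
\big\|(\beta_n-\beta^*)L_n^{1/2}\big\|^2\leq\rho_n\qquad\text{and}\qquad L_n\succeq L_0+\frac15\sum_{i\leq n,\ i\notin E_n}\frac{X_iX_i^T}{\|Y_i-\beta^*X_i\|^2},
\]
where $E_n$ is a set of at most $\rho_n^2$ indices.
\end{theorem}

The first inequality has the form of the least-square bounds of \citet{LW} and \citet{APS}, but it involves no moment or scale of the noise. The second says that, outside $E_n$, each observation receives at least a constant fraction of the weight it would get if its noise magnitude were known.

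Weights based on squared residuals go back to \citet{NS}. The regularization by $h_n$ is borrowed from the work on weighted regression for bandits \citep{ZG}. The one-pass Huber estimator of \citet{WZZZ} uses similar weights, with known bounds on moments of the noise.

\section{Complexity and comparison with existing methods}\label{sec:comp}

The matrix $L_n^{-1}$ is updated with the Sherman--Morrison formula. Table~\ref{tab} lists the resulting costs. The plain and regularized recursions cost as much as recursive least squares, which is the order of the stochastic gradient algorithm when $p\leq q$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Complexity}&\textbf{Step sequence}&\textbf{Guarantee}\\
\midrule
Averaged gradient&$O(npq)$&yes&$\Roff$ as $n\to\infty$, for fixed $p,q$\\
Plain \eqref{rec}&$O(n(pq+p^2))$&no&$\omega^{-2}(1-2s)^{-1}$ for $n\geq Cp$, if $s<1/2$\\
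Corrected \eqref{rec}&$O(n(p+q)^2+q^3\log n)$&no&$\Roff$ for $n\geq Cp$\\
Regularized \eqref{reg}&$O(n(pq+p^2))$&no&confidence ellipsoids for all $n$, under \eqref{condgauss}\\
\bottomrule
\end{tabular}
\caption{One-pass algorithms. The first row is from \citet{GRS}. The first three rows give the constant in front of $p/n$, in the sense of Theorem~\ref{main} for the second and third.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

We write $\Delta_n=\beta_n-\beta^*$, $d_n=\Delta_{n-1}X_n$ and $h_n=X_n^TL_{n-1}^{-1}X_n$, and $\E_n$ for the conditional expectation given the past up to time $n$. We use three standard martingale inequalities.
\begin{itemize}
\item \emph{Ville:} a nonnegative supermartingale satisfies $\Prob(\sup_nM_n\geq x)\leq\E[M_0]/x$.
\item \emph{H\'ajek--R\'enyi--Chow:} a Euclidean martingale with $M_0=0$ and $\E\|M_n-M_{n-1}\|^2\leq b$ satisfies
\begin{equation}\label{HR}
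\Prob\big(\exists\, n\geq m:\ \|M_n\|>xn\big)\leq\frac{2b}{x^2m}.
\end{equation}
\item \emph{von Bahr--Esseen:} real martingale differences satisfy $\E|\sum_iD_i|^{3/2}\leq2\sum_i\E|D_i|^{3/2}$.
\end{itemize}
The recursions \eqref{rec} commute with the change of variables $X\mapsto H^{-1/2}X$, $Y\mapsto\omega Y$, $\beta\mapsto\omega\beta H^{1/2}$, $L\mapsto\omega^{-1}H^{-1/2}LH^{-1/2}$. For Theorems~\ref{main} and~\ref{threshold} we may therefore assume that $H=I_p$ and $\omega=1$.

\subsection{Proof of Theorem \ref{main}}\label{sec:proofmain}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$. We use two conventions.
\begin{itemize}
\item A random variable is \emph{uniformly tight} if, for each $\delta>0$, it is at most $C(K,\delta)$ with probability $1-\delta$.
\item A property holds \emph{eventually} if, for each $\delta>0$, with probability $1-\delta$ it holds for all $n\geq C'p$. Here $C'$ depends only on $K$, $\delta$ and the tolerances appearing in the property.
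\end{itemize}
For every matrix $M$ with $p$ columns and every random vector $\xi$, Assumption (A1) and Bessel's inequality give
\begin{equation}\label{mom}
\E\|MX\|^2=\|M\|^2,\qquad\E\|MX\|^4\leq K\|M\|^4,\qquad\|\E[\xi X^T]\|^2\leq\E\|\xi\|^2 .
\end{equation}

\textbf{Bounding the Hessian:}
For $d\in\R^q$, let
\[
\omega(d)=\E\Big[\frac1{\|\epsilon-d\|}\Big]\leq\sqrt K,\qquad S(d)=\E\Big[\frac{(\epsilon-d)(\epsilon-d)^T}{\|\epsilon-d\|^3}\Big].
\]
For nonzero vectors $a$ and $b$, one has $\big\|a/\|a\|-b/\|b\|\big\|\leq2\|a-b\|/\|b\|$, and hence
\[
\Big|\frac1{\|a\|}-\frac1{\|b\|}\Big|\leq\frac{\|a-b\|}{\|a\|\|b\|},\qquad\Big\|\frac{aa^T}{\|a\|^3}-\frac{bb^T}{\|b\|^3}\Big\|\leq\frac{5\|a-b\|}{\|a\|\|b\|}.
\]
By (A2) and the Cauchy--Schwarz inequality, $\omega(\cdot)$ is $K$-Lipschitz and $S(\cdot)$ is $5K$-Lipschitz.

By (A2), the noise falls in any given ball of radius $t$ with probability at most $Kt^2$. In particular, it charges no segment. Integrating along segments then shows that $\psi(d)=\E[\|\epsilon-d\|-\|\epsilon\|]$ is twice continuously differentiable, with $\nabla^2\psi(d)=\omega(d)I_q-S(d)$.

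The Paley--Zygmund inequality, applied to $1/\|\epsilon\|$, gives $\Prob(\|\epsilon\|\leq2)\geq1/(4K)$. Let $t=1/(48K^2)$. The points of norm at most $2$ within distance $t$ of a given line are covered by at most $3/t$ balls of radius $\sqrt2\,t$. They have probability at most $6Kt=1/(8K)$. So, for every unit vector $v$,
\begin{equation}\label{curv}
v^T\nabla^2\psi(d)v=\E\Big[\frac{\operatorname{dist}(\epsilon,d+\R v)^2}{\|\epsilon-d\|^3}\Big]\geq\frac{t^2}{8K(2+\|d\|)^3}.
\end{equation}
Taking $d=0$ gives $1-s\geq c$.

Let $g(\Delta)=\E[\psi(\Delta X)]$. This function is convex, its gradient is $\sqrt K$-Lipschitz, and $\nabla g(0)=0$ by (A0). Moreover, $\E_{n-1}[u_nX_n^T]=-\nabla g(\Delta_{n-1})$. The Lipschitz bounds and \eqref{mom} yield
\begin{equation}\label{taylor}
\|\nabla g(\Delta)-(I_q-S)\Delta\|\leq C\|\Delta\|^2,\qquad\big\|\E[\omega(\Delta X)\,\Delta XX^T]-\Delta\big\|\leq C\|\Delta\|^2 .
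\end{equation}
The first inequality, the bound $1-s\geq c$ and convexity give the lower bound in
\begin{equation}\label{growth}
c\min(\|\Delta\|^2,\|\Delta\|)\leq g(\Delta)\leq\|\Delta\| .
\end{equation}

Finally, let $a(X)\geq0$ and $M\neq0$. We restrict to $\{\|\epsilon\|\leq2\}$ and apply Jensen's inequality under the density $\|MX\|^2/\|M\|^2$. With \eqref{mom}, this gives
\begin{equation}\label{small}
\E\Big[\frac{\|MX\|^2}{\|\epsilon-\Delta X\|+a(X)}\Big]\geq\frac{\|M\|^2}{4K\big(2+\sqrt K\|\Delta\|+\sqrt{K\,\E[a(X)^2]}\big)} .
\end{equation}

\textbf{A supermartingale:}
Set
\[
g_n=g(\Delta_n),\qquad z_n=\tr L_n^{-1},\qquad Q_n=\|\nabla g(\Delta_n)L_n^{-1/2}\|^2,\qquad\gamma_n=(K/z_n)^{1/4}.
\]
By (A3), $L_n\succeq(p/K)I_p$, $z_n\leq K$, $t_n\geq z_n/K$ and $\|\Delta_0\|\leq K^2$. Since $t_n$ is non-increasing, both recursions satisfy $I_q\preceq\Gamma_n\preceq\gamma_nI_q$.

Fix $n$, and omit the index $n-1$ from $\Delta,L,\Gamma,\gamma,z,Q$. The Sherman--Morrison formula gives
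\[
\Delta_n-\Delta=\frac{\Gamma u_nX_n^TL^{-1}}{1+w_nh_n},\qquad\text{so that}\qquad\E_{n-1}\|\Delta_n-\Delta\|^2\leq\gamma^2\tr L^{-2}.
\]
Without the denominator, the mean inner product of this step with $\nabla g(\Delta)$ would be $-\|\Gamma^{1/2}\nabla g(\Delta)L^{-1/2}\|^2\leq-Q$. The denominator changes it by at most
\[
\gamma\,\E_{n-1}\big[\|\nabla g(\Delta)L^{-1}X_n\|\,w_nh_n\big]\leq K\gamma\,\|\nabla g(\Delta)L^{-1}\|\,z\leq K^{3/2}\gamma\sqrt{Q\tr L^{-2}} .
\]
We used $\omega(\cdot)\leq\sqrt K$ and $\E_{n-1}[h_n^2]\leq Kz^2$, and then $\|\nabla g(\Delta)L^{-1}\|^2\leq KQ/p$ and $z^2\leq p\tr L^{-2}$. Since $\nabla g$ is Lipschitz, it follows that
\begin{equation}\label{descent}
\E_{n-1}[g_n]\leq g_{n-1}-Q/2+C\gamma^2\tr L^{-2}.
\end{equation}

The last term is compensated by the decrease of $z_n$. Indeed, $z-z_n=\|L^{-1}X_n\|^2/(\|r_n\|+h_n)$. By \eqref{small} and \eqref{growth},
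\begin{equation}\label{zdec}
\E_{n-1}\big[\sqrt z-\sqrt{z_n}\big]\geq\frac{\E_{n-1}[z-z_n]}{2\sqrt z}\geq\frac{c\,\gamma^2\tr L^{-2}}{1+g_{n-1}} .
\end{equation}
Let $\Phi_n=\log(1+g_n)+C_1\sqrt{z_n}$, with $C_1=C_1(K)$ large enough. Concavity of the logarithm, \eqref{descent} and \eqref{zdec} give
\[
\E_{n-1}[\Phi_n]\leq\Phi_{n-1}-\frac{Q_{n-1}}{2(1+g_{n-1})},\qquad\Phi_0\leq C .
\]
By the inequalities of Ville and Markov, $\sup_n\Phi_n$ and $\sum_nQ_n/(1+g_n)$ are uniformly tight. By \eqref{growth}, so are $\sup_n\|\Delta_n\|$ and $\sum_nQ_n$.

\textbf{Bounding $L_n$ from below:}
For $T\geq1$, let $a_n=\min(w_n,T)$. We have
\begin{equation}\label{condL}
\E_{n-1}[a_nX_nX_n^T]\succeq\max\Big\{\frac c{1+\|\Delta_{n-1}\|},\ 1-\frac KT-T^2\sqrt K\|\Delta_{n-1}\|\Big\}I_p .
\end{equation}
The first bound follows from $a_n\geq1/(\|r_n\|+1)$ and \eqref{small}. The second holds because $x\mapsto\min(1/\|x\|,T)$ is $T^2$-Lipschitz and $\E[\min(1/\|\epsilon\|,T)]\geq1-K/T$. The first bound and Lemma~\ref{lemL}, with $T=1$, show that $\sup_n n/\lambda_{\min}(L_n)$ is uniformly tight. (For $n\leq C'p$, use $L_n\succeq L_0$.)

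\textbf{Bounding $\Gamma_n$:}
This step concerns only the corrected recursion. Since $\E[w_n^2]\leq K$, inequality \eqref{HR} shows that for each $\theta>0$, eventually,
\begin{equation}\label{lln}
\Big|\sum_{i\leq n}\big(w_i-\E_{i-1}[w_i]\big)\Big|+\Big\|\sum_{i\leq n}\big(w_iu_iu_i^T-\E_{i-1}[w_iu_iu_i^T]\big)\Big\|\leq\theta n .
\end{equation}
We have $\E_{i-1}[w_i]\leq\sqrt K$. By \eqref{curv} and Jensen's inequality,
\[
\E_{i-1}[w_i(I_q-u_iu_i^T)]\succeq c(1+\|\Delta_{i-1}\|)^{-3}I_q .
\]
So, with probability $1-\delta$, we have $I_q-S_n\succeq c(K,\delta)I_q$ for all $n\geq n_*=\lceil C(K,\delta)p\rceil$. This bounds the matrices $\Gamma_n$ computed after time $n_*$. The earlier ones have norm at most $t_{n_*}^{-1/4}$, and
\[
\E[1/t_{n_*}]\leq\E[\tr(L_0^{-1}L_{n_*})]/p\leq1+K^{3/2}n_*/p .
\]
Hence $\sup_n\|\Gamma_n\|_{\op}$ is uniformly tight.

\textbf{Bounding $\Delta_nL_n$:}
Let $N_n=\Delta_nL_n$. Then $\|N_0\|\leq Kp$ and
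\begin{equation}\label{N}
N_n=N_{n-1}+\xi_nX_n^T,\qquad\xi_n=w_nd_n+\Gamma_{n-1}u_n .
\end{equation}
Suppose that $\|\Delta_{n-1}\|$ and $\|\Gamma_{n-1}\|_{\op}$ are at most $R$. Then (A2) and \eqref{mom} give
\[
\|\E_{n-1}[\xi_nX_n^T]\|\leq CR,\qquad\E_{n-1}\|\xi_nX_n^T\|^2\leq CR^2p .
\]
We stop \eqref{N} when one of the two norms exceeds $R$, and apply \eqref{HR} with $m=p$ to its martingale part. This shows that $\sup_{n\geq p}\|N_n\|/n$ is uniformly tight.

\textbf{Convergence of the estimates:}
By convexity and the Cauchy--Schwarz inequality,
\[
g_n^2\leq\langle\nabla g(\Delta_n),\Delta_n\rangle^2\leq Q_n\|\Delta_nL_n^{1/2}\|^2=Q_n\langle N_n,\Delta_n\rangle\leq Q_n\|N_n\|\|\Delta_n\| .
\]
This inequality replaces an upper bound on $L_n$. It shows that $\sum_{n\geq p}g_n^2/n$ is uniformly tight. So is $\sup_n nz_n/p$.

Fix $x,\delta>0$. Since the harmonic series diverges, with probability $1-\delta$ the process $\Phi_n$ falls below $x\delta$ before time $C(K,x,\delta)p$. By Ville's inequality, applied from that stopping time, it later exceeds $x$ with probability at most $\delta$. Thus $\Phi_n\leq x$ eventually.

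By \eqref{growth}, for each $\zeta>0$ we have $\|\Delta_n\|\leq\zeta$ eventually. Since $\sup_n\|\Delta_n\|$ is uniformly tight, we also have $n^{-1}\sum_{i<n}\|\Delta_i\|\leq\zeta$ eventually. The second bound in \eqref{condL}, with $T$ large, and Lemma~\ref{lemL} then give $L_n\succeq(1-\zeta)nI_p$ eventually.

Consequently $t_n\leq Kp/\lambda_{\min}(L_n)\leq\zeta$ eventually. By \eqref{lln} and the Lipschitz bounds on $\omega(\cdot)$ and $S(\cdot)$, we also have $\|S_n-S\|\leq\zeta$ eventually. Let $\Gamma_\infty=I_q$ for the plain recursion and $\Gamma_\infty=(I_q-S)^{-1}$ for the corrected one. Recall that $\|\Gamma_\infty\|_{\op}\leq C$, and that $\Gamma_n$ was last computed after time $n/2$. We conclude that, for each $\zeta\in(0,1/2)$, eventually,
\begin{equation}\label{good}
\|\Delta_n\|\leq\zeta,\qquad L_n\succeq(1-\zeta)nI_p,\qquad\|\Gamma_n-\Gamma_\infty\|_{\op}\leq\zeta .
\end{equation}

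\textbf{The leading constant:}
There is an integer $C_2=C_2(K,\eta,\zeta)$ with the following property. With $m=C_2p$, the event $\Ec$ on which $\|N_m\|\leq C_2m$ and \eqref{good} holds for all $n\geq m$ has probability at least $1-\eta$. Let $\Ec_n\supset\Ec$ be the event on which these conditions hold up to time $n$. Put
\[
\bar s=\|I_q-\Gamma_\infty(I_q-S)\|_{\op},\qquad \sigma^2=\tr(\Gamma_\infty U\Gamma_\infty)\geq1 .
\]
Thus $(\bar s,\sigma^2)=(s,1)$ for the plain recursion, and $(\bar s,\sigma^2)=(0,\Roff)$ for the corrected one.

On $\Ec_n$, inequalities \eqref{taylor} and \eqref{good} give
\[
\big\|\E_n[\xi_{n+1}X_{n+1}^T]\big\|\leq(\bar s+C\zeta)\|\Delta_n\|\leq\frac{\bar s+C\zeta}{(1-\zeta)n}\|N_n\| .
\]
On the same event,
\[
\Big\|\xi_{n+1}-\Gamma_\infty\frac{\epsilon_{n+1}}{\|\epsilon_{n+1}\|}\Big\|\leq\zeta+\Big(w_{n+1}+\frac{C}{\|\epsilon_{n+1}\|}\Big)\|d_{n+1}\| .
\]
By (A2), \eqref{mom} and Minkowski's inequality, this implies $\E_n\|\xi_{n+1}X_{n+1}^T\|^2\leq(1+C\zeta)p\sigma^2$.

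Let $y_n=\E[\|N_n\|^2\mathbf 1_{\Ec_n}]$ and $\alpha=2(\bar s+C\zeta)/(1-\zeta)$. We take $\zeta$ small enough that $\alpha<1$. Expanding the square in \eqref{N} gives
\[
y_{n+1}\leq\Big(1+\frac\alpha n\Big)y_n+(1+C\zeta)p\sigma^2,\qquad n\geq m .
\]
The sequence $(1+C\zeta)p\sigma^2n/(1-\alpha)$ satisfies this recursion with equality. Moreover, $y_m\leq C_2^4p^2$ and $\prod_{j=m}^{n-1}(1+\alpha/j)\leq e(n/p)^\alpha$. Therefore
\[
\E\big[\|\Delta_n\|^2\mathbf 1_\Ec\big]\leq\frac{y_n}{(1-\zeta)^2n^2}\leq\frac{p}{(1-\zeta)^2n}\Big[\frac{(1+C\zeta)\sigma^2}{1-\alpha}+eC_2^4\Big(\frac pn\Big)^{1-\alpha}\Big].
\]
We choose $\zeta$ small in terms of $K$, $\eta$ and $\bar s$, and then $n/p$ large. The right-hand side is then at most $(1+\eta)\sigma^2p/((1-2\bar s)n)$. This proves both parts. \qed

\medskip
\textbf{The preliminary batch:}
We check the remark following (A3). The batch weights are $w_i=1/\|Y_i-bX_i\|$, and $\Delta_0L_0=\sum_{i\leq m}w_i\epsilon_iX_i^T$. The first bound in \eqref{condL} and Lemma~\ref{lemL} give $L_0\succeq cmI_p$ with probability $1-\delta/2$, for $m=\lceil C(K,\delta)p\rceil\geq p$. We also have $\E[\tr L_0]\leq\sqrt K\,mp$. The bounds following \eqref{N} give $\E\|\sum_{i\leq m}w_i\epsilon_iX_i^T\|\leq Cm$. Markov's inequality concludes.

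\subsection{Proof of Theorem \ref{threshold}}

Constants may now depend on $p$, $q$ and the law of the data. In case (ii), Assumptions (A1)--(A3) hold for some $K$. Since $\eta$ is arbitrary in Theorem~\ref{main}, $\sqrt n\Delta_n$ is bounded in probability. In case (i), we suppose this and seek a contradiction. In both cases $\Delta_n\to0$ in probability.

\textbf{Linearizing the increments:}
The matrices $w_nX_nX_n^T$ are bounded in $L^{3/2}$. Their conditional means are bounded, and tend to $I_p$ in probability by uniform integrability. The von Bahr--Esseen inequality gives $\E\|L_n/n-I_p\|\to0$. Thus $N_n/\sqrt n$ is bounded in probability.

Let $\bar u_n=\epsilon_n/\|\epsilon_n\|$. Equation \eqref{N} becomes
\[
N_n-N_{n-1}=\bar u_nX_n^T+J_n,\qquad J_n=\Big(w_n-\frac1{\|\epsilon_n\|}\Big)\epsilon_nX_n^T .
\]
Since $\|J_n\|\leq w_n\|X_n\|^2\|\Delta_{n-1}\|$, we obtain
\begin{equation}\label{J}
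\E_{n-1}\|J_n\|^{3/2}\leq C\|\Delta_{n-1}\|^{3/2},\qquad\E_{n-1}[J_n]=S\Delta_{n-1}+o(\|\Delta_{n-1}\|).
\end{equation}
The second relation follows by differentiating at $\Delta=0$ under the expectation, which the first relation justifies.

\textbf{Expansion over a window:}
Fix $T>1$ and let $m=\lfloor n/T\rfloor$. Consider the event $\{L_m\succeq mI_p/2,\ \|N_m\|\leq M\sqrt n\}$, whose probability is close to one for large $M$ and $n$. On it, $\|\Delta_j\|\leq2\|N_j\|/m$ for all $j\geq m$. By Doob's inequality and \eqref{J}, the quantities $x_j=\E_m[\max_{m\leq i\leq j}\|N_i\|]$ satisfy
\[
x_j\leq(M+C)\sqrt n+\frac Cm\sum_{i=m}^{j-1}x_i,\qquad m\leq j\leq n .
\]
Gronwall's lemma gives $\max_{m\leq j\leq n}\|N_j\|=O_\Prob(\sqrt n)$ and $\max_{m\leq j\leq n}\|\Delta_j\|=O_\Prob(n^{-1/2})$.

Let $P_j=(n/j)^S$, so that $P_{j-1}=P_j\big(I_q+S/(j-1)+O(j^{-2})\big)$. Summing the differences $P_jN_j-P_{j-1}N_{j-1}$ gives
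\[
N_n-P_mN_m=\sum_{j=m+1}^nP_j\Big[\bar u_jX_j^T+\big(J_j-\E_{j-1}[J_j]\big)+\Big(\E_{j-1}[J_j]-S\Delta_{j-1}\frac{L_{j-1}}{j-1}\Big)\Big]+o_\Prob(\sqrt n).
\]
In the second sum, insert the indicators of $\{\|\Delta_{j-1}\|\leq M'/\sqrt n\}$. For large $M'$ they all equal one with high probability. The von Bahr--Esseen inequality then shows that this sum is $O_\Prob(n^{1/6})$. The third sum is $o_\Prob(\sqrt n)$, by \eqref{J} and $\E\|L_j/j-I_p\|\to0$. Hence
\begin{equation}\label{window}
\frac{N_n}{\sqrt n}=T^{S-I_q/2}\frac{N_m}{\sqrt m}+\Xi_n+o_\Prob(1),\qquad\Xi_n=\frac1{\sqrt n}\sum_{j=m+1}^nP_j\bar u_jX_j^T .
\end{equation}
The matrix $\Xi_n$ is independent of $N_m$. By (A0) and Lindeberg's theorem, $\varphi(\Xi_n)$ converges in law to $\Nc(0,W_T\otimes I_p)$, where $W_T=\int_{1/T}^1x^{-S}Ux^{-S}dx$.

\textbf{Conclusion:}
If $s<1/2$, then $T^{S-I_q/2}\to0$ and $W_T\to W$ as $T\to\infty$. Part (ii) follows from \eqref{window} and $L_n/n\to I_p$.

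If $s\geq1/2$, let $v$ be a unit vector with $Sv=sv$. Then $v^TUv>0$, because $v^TSv>0$, and $v^TW_Tv\geq v^TUv\log T$. By \eqref{window} and independence, for every $M$,
\[
\limsup_{n\to\infty}\Prob\big(\|N_n\|\leq M\sqrt n\big)\leq\frac{M+1}{\sqrt{v^TUv\,\log T}} .
\]
Letting $T\to\infty$ contradicts the boundedness in probability of $N_n/\sqrt n$. \qed

\subsection{Proof of Theorem \ref{anytime}}

Let $V_n=\|\Delta_nL_n^{1/2}\|^2$, as in \citet{LW}. Expanding \eqref{reg} gives
\[
V_n=V_{n-1}+D_n+9w_n\|r_n\|^2\frac{w_nh_n}{1+w_nh_n},\qquad D_n=w_n\|d_n\|^2+6w_n\langle r_n,d_n\rangle .
\]
The last term of $V_n$ is at most $9\log(1+w_nh_n)=9\log(\det L_n/\det L_{n-1})$.

Suppose that $V_{n-1}\leq\rho_{n-1}$. Then $\|d_n\|^2\leq\rho_{n-1}h_n$, so $w_n(\|r_n\|^2+\|d_n\|^2)\leq1$. Whatever the value of $Y_n$, it follows that
\[
-3\leq D_n\leq4,\qquad D_n^2\leq37\,w_n\|d_n\|^2 .
\]
Let $w_n'$ and $D_n'$ be the values obtained from the uncorrupted response $\beta^*X_n+\epsilon_n$. We set $D_n'=0$ if $V_{n-1}>\rho_{n-1}$. Otherwise, Lemma~\ref{lemG} with $\kappa=2$ and $\nu=3$ gives
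\[
\E_{n-1}[D_n']\leq\big(1+6(\tfrac23-1)\big)\|d_n\|^2\,\E_{n-1}[w_n']=-\|d_n\|^2\,\E_{n-1}[w_n']\leq-\tfrac1{37}\,\E_{n-1}[(D_n')^2].
\]
Since $e^x\leq1+x+x^2$ for $x\leq1$, the process $\exp(\sum_{i\leq n}D_i'/37)$ is a supermartingale. With probability $1-\delta$, we thus have $\sum_{i\leq n}D_i'\leq37\log(1/\delta)$ for all $n$.

On this event we argue by induction, starting from $V_0\leq B$. If $V_i\leq\rho_i$ for all $i<n$, then $\sum_{i\leq n}D_i\leq\sum_{i\leq n}D_i'+7k$, and so $V_n\leq\rho_n$.

For the second inequality, let $e_i=Y_i-\beta^*X_i$ and $E_n=\{i\leq n:\|e_i\|^2<\rho_{i-1}h_i\}$. We have $1/w_i\leq2\|e_i\|^2+3\rho_{i-1}h_i$. For $i\notin E_n$, this gives $w_i\geq1/(5\|e_i\|^2)$. For $i\in E_n$, it gives $w_ih_i\geq1/(5\rho_n)$, and so $\log(1+w_ih_i)\geq1/(6\rho_n)$. Therefore $|E_n|\leq6\rho_n\log(\det L_n/\det L_0)\leq\rho_n^2$. \qed

\subsection{Proof of Proposition \ref{prop}}

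Let $\lambda=\|\Sigma\|_{\op}$. Concavity of the logarithm gives $\det(I_q+t\Sigma)\geq(1+t\lambda)^\nu$. By Lemma~\ref{lemG}, applied conditionally on $O$,
\[
\E[\|\epsilon-d\|^{-2}]\leq\E[\|Z\|^{-2}]=\frac12\int_0^\infty\det(I_q+t\Sigma)^{-1/2}dt\leq\frac1{\lambda(\nu-2)} .
\]
By Jensen's inequality, $\omega\geq(1-f)/\sqrt{\nu\lambda}$. This proves (A2).

Let $\omega_0=\E[1/\|Z\|]$ and $\omega_1=\E[\mathbf 1_{O\neq0}/\|\epsilon\|]$. Lemma~\ref{lemG} gives $\omega_1\leq f\omega_0$ and
\[
s\leq\frac{(1-f)\omega_0/\nu+\omega_1}{(1-f)\omega_0+\omega_1}\leq\frac{1-f}\nu+f ,
\]
because the ratio increases with $\omega_1$. \qed

\subsection{Two auxiliary lemmas}

The first lemma adapts the argument of \citet{Oli} to adapted weights and to all times at once.

\begin{lemma}\label{lemL}
Assume (A1) with $H=I_p$. Let $a_n\in[0,T]$ be functions of the first $n$ observations, and let
\[
M_n=\sum_{i\leq n}\big(\E_{i-1}[a_iX_iX_i^T]-a_iX_iX_i^T\big).
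\]
For all $\theta,\delta>0$, with probability at least $1-\delta$, one has $M_n\preceq\theta nI_p$ for all $n\geq C(K,T,\theta,\delta)p$.
\end{lemma}

\begin{proof}
Let $\lambda>0$ and $x\in\R^p$. Since $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, the process
\[
\exp\big(\lambda x^TM_nx-n\lambda^2T^2K\|x\|^4/2\big)
\]
is a supermartingale. So is its average over $x\sim\Nc(0,I_p/p)$. With probability $1-\delta/2$, this average stays below $2/\delta$.

For a unit vector $v$, the law $\Nc(v,I_p/p)$ has Kullback--Leibler divergence $p/2$ from $\Nc(0,I_p/p)$. Under this law, $\|x\|^4$ has mean $4+6/p\leq10$. The Donsker--Varadhan inequality gives, for all $n$ and all unit $v$,
\[
v^TM_nv\leq5\lambda T^2Kn+\frac{p/2+\log(2/\delta)}\lambda-\frac{\tr M_n}p .
\]
Take $\lambda=\theta/(15T^2K)$. The first term equals $\theta n/3$, and the second is at most $\theta n/3$ for $n\geq Cp$. The third is a martingale whose increments have second moment at most $T^2K$. By \eqref{HR}, with probability $1-\delta/2$, it is at most $\theta n/3$ for all $n\geq Cp$.
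\end{proof}

The second lemma bounds the bias created by computing a weight at the wrong point. For $\kappa=1$, the condition $\kappa/\nu<1/2$ is the one found by \citet{Bock} for the Stein effect.

\begin{lemma}\label{lemG}
Let $Z\sim\Nc_q(0,\Sigma)$ with $\tr\Sigma\geq\nu\|\Sigma\|_{\op}$ and $\nu>2$. Let $d\in\R^q$, $\kappa>0$, $\tau\geq0$ and $w=(\|Z-d\|^2+\tau)^{-\kappa/2}$. Then $\E[w]$ is largest at $d=0$. Moreover,
\[
\E[w\langle Z,d\rangle]\leq\frac\kappa\nu\|d\|^2\,\E[w]\quad\text{if }\tau>0,\qquad\qquad\E\Big[\frac{ZZ^T}{\|Z\|^3}\Big]\preceq\frac1\nu\,\E\Big[\frac1{\|Z\|}\Big]I_q\quad\text{if }\Sigma\neq0 .
\]
\end{lemma}

\begin{proof}
Let $G_t=e^{-t(\|Z-d\|^2+\tau)/2}$ and $A_t=t\Sigma(I_q+t\Sigma)^{-1}$. Then $w=c_\kappa\int_0^\infty t^{\kappa/2-1}G_t\,dt$, where $c_\kappa>0$ and $c_1=c_3=(2\pi)^{-1/2}$. Gaussian integration gives
\[
F(t):=\E[G_t]=\det(I_q+t\Sigma)^{-1/2}\exp\Big(-\frac{t\tau}2-\frac t2d^T(I_q+t\Sigma)^{-1}d\Big),\qquad\E[G_tZ]=F(t)A_td .
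\]
The formula for $F$ proves the first claim.

The exponential factor is non-increasing in $t$, so $F(t)\tr A_t\leq-2tF'(t)$. Concavity of $x\mapsto tx/(1+tx)$ gives $\nu\|A_t\|_{\op}\leq\tr A_t$. Integrating by parts, we obtain
\begin{equation}\label{ibp}
\nu\int_0^\infty t^{\kappa/2-1}F(t)\|A_t\|_{\op}\,dt\leq-2\int_0^\infty t^{\kappa/2}F'(t)\,dt\leq\kappa\int_0^\infty t^{\kappa/2-1}F(t)\,dt .
\end{equation}
This proves the second claim.

For $d=0$ and $\tau=0$, we have $\E[G_tZZ^T]=F(t)A_t/t$. Hence $\E[ZZ^T/\|Z\|^3]=c_3\int_0^\infty t^{-1/2}F(t)A_t\,dt$, and \eqref{ibp} with $\kappa=1$ proves the last claim.
\end{proof}

\end{document}
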